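# A SHORT PROOF OF THE CHO–CHO ITERATION BOUND FOR $P_*(\kappa)$ LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Cho bounded the number of iterations of a large-update interior point algorithm for $P_*(\kappa)$ linear complementarity problems, based on a two-parameter kernel function. We give a short self-contained proof of their bound, with the same step size and the same constants. As in their theorem, the algorithm starts from a strictly feasible point whose barrier value is at most a threshold $\tau\ge1$. The proof treats an inner iteration as a gradient step followed by a small correction, and it does not use exponential convexity.

*Key words and phrases.* interior point method, kernel function, linear complementarity problem, complexity.

## 1. Introduction

Given a $P_*(\kappa)$ matrix $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbf R^n$ with

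$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\qquad s\ge0. \tag{1}$$

Interior point methods for this class go back to Kojima et al. [5]. Peng et al. [9] improved the bounds for large-update methods by means of self-regular kernel functions. Bai et al. [1] gave a general scheme for eligible kernel functions in linear optimization. Extensions to $P_*(\kappa)$ LCPs are due to Cho and Kim [2], El Ghami and Steihaug [4], and Lesaja and Roos [6]. Cho and Cho [3] treated the family

$$\psi(t)=\frac{t^{p+1}-1}{p+1}+r\big(e^{t^{-1/r}-1}-1\big),\qquad 0\le p\le1,\quad 0<r\le1, \tag{2}$$

which contains functions that are not eligible. Their main result is the explicit iteration bound [3, Theorem 4.14], restated below as Theorem 4.3.

The proof in [3] follows the general scheme. Exponential convexity splits the barrier function into a primal and a dual part. The step size is then analyzed through the inverse of $-\psi'/2$, and the gradient through the inverse of $\psi$. Ten of the lemmas along the way are quoted from [1], [2] and [9].

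We replace this machinery by two observations.

* The new scaled iterate is the geometric mean of two vectors whose arithmetic mean is a plain gradient step. Taylor's formula handles the gradient step. A lower bound on $\psi'$ handles the gap between the two means, and $\kappa$ enters only through this gap (Lemma 4.1).
* The gradient is large whenever the barrier value is large. Either one coordinate is large enough to show this by itself, or a scalar inequality can be summed over all coordinates (Lemma 3.2).

No outside result is needed. The separation of $\kappa$ from the curvature also gives a better bound for a different step size (Remark 2).

Several ingredients are known, and we prove them again for completeness. Lemma 2.1 is the classical estimate of [5]. Lemma 3.1 is essentially the computation in [3, Lemma 4.7], and Lemma 3.3 comes from [3, Theorem 3.4]. Identity (9) is familiar from the analysis of full Newton steps [10]. Counting iterations by a power of the barrier value comes from [9]. Bounding the curvature near a point in terms of the gradient there is also the idea behind generalized smoothness [7].

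Section 2 describes the algorithm, Section 3 gives three estimates for the kernel function, and Section 4 proves the bound.

Products, quotients and square roots of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

## 2. Preliminaries

**Definition 1** ([5]). For $\kappa\ge0$, a matrix $M$ is a $P_*(\kappa)$ matrix if

$$\sum_i\xi_i[M\xi]_i+4\kappa\sum_i\max\{\xi_i[M\xi]_i,0\}\ge0\qquad\text{for all }\xi\in\mathbf R^n.$$

For $x,s>0$ and $\mu>0$, with $\psi$ as in (2), put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad g=\nabla\Psi(v),\qquad \sigma=\|g\|.$$

Thus $\sigma=2\delta$ in the notation of [3]. The search direction solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu vg. \tag{3}$$

With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the second equation reads $d_x+d_s=-g$.

**Lemma 2.1.** *If $M$ is a $P_*(\kappa)$ matrix and $\Delta s=M\Delta x$, then*

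$$\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2.$$

*Proof.* Let $\pi_i=[d_x]_i[d_s]_i=[\Delta x]_i[M\Delta x]_i/\mu$. Since $4\pi_i\le[d_x+d_s]_i^2$, Definition 1 gives $-\sum_i\pi_i\le\kappa\|d_x+d_s\|^2$. Now use $\|d_x-d_s\|^2=\|d_x+d_s\|^2-4\sum_i\pi_i$. □

In particular, the homogeneous version of the square system (3) has only the zero solution, so (3) is uniquely solvable.

**Algorithm**

```
Input: τ ≥ 1, 0 < θ < 1, ε > 0, μ0 > 0, and
       x0, s0 > 0 with s0 = M x0 + q and Ψ(sqrt(x0 s0/μ0)) ≤ τ.
x := x0;  s := s0;  μ := μ0;
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;
    while Ψ(sqrt(xs/μ)) > τ do           (inner iteration)
        solve (3) and choose a step size α;
        x := x + αΔx;  s := s + αΔs;
```

As in [3], the iteration count is the total number of inner iterations. For $y>0$ define

$$\ell(y)=1+\log(1+y),\qquad L(y)=\Big(p+(1+y)\Big(\frac2r+1\Big)\Big)\ell(y)^{1+r}.$$

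The default step size of [3, (18)] is

$$\tilde\alpha=\frac1{(1+2\kappa)L(a\sigma)},\qquad a=1+\frac1{\sqrt{1+2\kappa}}. \tag{4}$$

## 3. The kernel function

Let $b(t)=t^{-1-1/r}e^{t^{-1/r}-1}$. This function decreases from $\infty$ to $0$ on $(0,\infty)$, and $b(1)=1$. We have

$$\psi'(t)=t^p-b(t),\qquad \psi''(t)=pt^{p-1}+b(t)\Big(\frac1r\,t^{-1-1/r}+\Big(\frac1r+1\Big)t^{-1}\Big)>0. \tag{5}$$

So $\psi$ is strictly convex, with minimum $\psi(1)=0$.

**Lemma 3.1.** *For every $y>0$ there is $z\in[\ell(y)^{-r},1]$ such that $\psi'(z)\le-y$ and*

$$\psi'(t)\ge-(1+y),\qquad \psi''(t)\le L(y)\qquad\text{for all }t\ge z.$$

*Proof.* Choose $z<1$ with $b(z)=1+y$. Then $e^{z^{-1/r}-1}\le1+y$, that is, $z^{-1/r}\le\ell(y)$. For $t\ge z$ we have $b(t)\le1+y$, and each of $t^{p-1}$, $t^{-1}$, $t^{-1-1/r}$ is at most $z^{-1-1/r}\le\ell(y)^{1+r}$. All the claims now follow from (5). □

**Lemma 3.2.** *If $\Psi(v)=T^{1+p}$ with $T\ge1$, then $2\sigma\ge(2T)^p$.*

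*Proof.* Write $\psi'(t)=t^{p-1}(t-1)+\big(t^{p-1}-b(t)\big)$. For $t\ge1$ we have $b(t)\le t^{-1}\le t^{p-1}$, and both inequalities reverse for $t\le1$. So the two summands have the same sign. Together with convexity, this gives

$$|\psi'(t)|\ge t^{p-1}|t-1|,\qquad \psi(t)\le(t-1)\psi'(t)\le t^{1-p}\psi'(t)^2.$$

If some $v_i\ge2T$, the first estimate gives $\sigma\ge v_i^p/2\ge(2T)^p/2$. Otherwise, summing the second gives $T^{1+p}\le(2T)^{1-p}\sigma^2$, so $\sigma^2\ge2^{-1-p}(2T)^{2p}\ge(2T)^{2p}/4$. □

**Lemma 3.3.** *If $\Psi(v)\le\tau$ and $0<\theta<1$, then*

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\tilde\Psi_0:=\tau+\frac{\theta}{(1-\theta)^{\frac{1+p}2}}\Big(\tau+\frac{(pr+r+1)n}{p+1}\Big). \tag{6}$$

*Proof.* Let $c=r+\frac1{p+1}$ and $\beta=(1-\theta)^{-1/2}$. The function $\psi(t)+c$ is the sum of $t^{p+1}/(p+1)$ and a positive decreasing function, so $\psi(\beta t)+c\le\beta^{p+1}(\psi(t)+c)$. Summing gives $\Psi(\beta v)\le\tau+(\beta^{p+1}-1)(\tau+nc)$. Finally, $\beta^{p+1}-1\le\beta^{p+1}(1-\beta^{-2})=\theta\beta^{p+1}$. □

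## 4. Complexity result

Throughout this section $M$ is a $P_*(\kappa)$ matrix. We write $x_+=x+\alpha\Delta x$, $s_+=s+\alpha\Delta s$ and $v_+=\sqrt{x_+s_+/\mu}$.

**Lemma 4.1.** *Let $\sigma>0$ and $1<a\le2$, and put $B=1+a\sigma$. Suppose that $\alpha>0$ satisfies*

$$\alpha L(a\sigma)\le a-1,\qquad \alpha(1+4\kappa)B\,\ell(a\sigma)^r\le1. \tag{7}$$

*Then $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\alpha\sigma^2/4$.*

*Proof.* Take $z$ from Lemma 3.1 with $y=a\sigma$, and write $L=L(a\sigma)$. Put

$$w=v-\frac\alpha2\,g,\qquad h=\frac\alpha2\,(d_x-d_s).$$

By Lemma 2.1, the second condition in (7), and $z\ge\ell(a\sigma)^{-r}$,

$$\|h\|^2\le\frac{\alpha^2(1+4\kappa)\sigma^2}{4}\le\frac{\alpha\sigma^2z}{4B}\le\alpha\sigma z. \tag{8}$$

Since $d_x+d_s=-g$,

$$x_+=\frac xv(w+h),\qquad s_+=\frac sv(w-h),\qquad \frac{x_+s_+}\mu=w^2-h^2. \tag{9}$$

*All coordinates stay above $z$.* We have $\psi'(v_i)-\psi'(z)\ge(a-1)\sigma\ge\alpha\sigma L$. Since $\psi'$ is increasing and $\psi''\le L$ on $[z,\infty)$, it follows that $v_i\ge z+\alpha\sigma$. Hence $w_i\ge z+\alpha\sigma/2$, and (8) gives

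$$w_i^2\ge z^2+\alpha\sigma z\ge z^2+h_i^2.$$

By (9), $x_+,s_+>0$ and $z\le[v_+]_i\le w_i$.

*From $v$ to $w$.* Taylor's formula and $\alpha L\le1$ give

$$\Psi(w)\le\Psi(v)-\frac{\alpha\sigma^2}2+\frac{L\alpha^2\sigma^2}8\le\Psi(v)-\frac{3\alpha\sigma^2}8.$$

*From $w$ to $v_+$.* Since $\psi'\ge-B$ on $[z,\infty)$, (9) and (8) give

$$\Psi(v_+)-\Psi(w)\le B\sum_i\big(w_i-[v_+]_i\big)=B\sum_i\frac{h_i^2}{w_i+[v_+]_i}\le\frac{B\|h\|^2}{2z}\le\frac{\alpha\sigma^2}8.$$

Adding the last two estimates proves the lemma. □

The default step size (4) satisfies (7). Indeed, $\tilde\alpha L(a\sigma)=(a-1)^2\le a-1$. The second condition follows from $L(a\sigma)\ge3B\,\ell(a\sigma)^r$ and $1+4\kappa\le3(1+2\kappa)$.

For the iteration count, put

$$C=p+\frac4r+2,\qquad H(y)=(1+2\kappa)C\,\ell(y)^{1+r},\qquad T_0=\tilde\Psi_0^{\frac1{1+p}}.$$

The function $H$ is increasing. Moreover,

$$y\ell'(y)=\frac y{1+y}\le\min\{1,\log(1+y)\}\le\frac{\ell(y)}2,$$

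so $\ell(y)^m/y$ is nonincreasing for $0\le m\le2$. In particular, $y/H(y)$ is nondecreasing.

**Lemma 4.2.** *Let $\tau\ge1$. With the step size $\tilde\alpha$, each outer iteration contains at most*

$$\Big\lceil16\,(p+1)2^{-p}\,(T_0-1)\,H\big((2T_0)^p\big)\Big\rceil \tag{10}$$

*inner iterations.*

*Proof.* We follow $T=\Psi(v)^{1/(1+p)}$. By Lemmas 3.3 and 4.1, every inner iteration starts with $1<T\le T_0$. Put $y=2\sigma$. Lemma 3.2 gives $y\ge(2T)^p\ge1$. Hence $L(a\sigma)\le L(y)\le Cy\,\ell(y)^{1+r}$, and so $1/\tilde\alpha\le yH(y)$. By Lemma 4.1 and the two monotonicity properties above,

$$\Psi(v)-\Psi(v_+)\ge\frac{\tilde\alpha y^2}{16}\ge\frac y{16H(y)}\ge\frac{(2T)^p}{16H\big((2T)^p\big)}\ge\frac{(2T)^p}{16H\big((2T_0)^p\big)}.$$

The function $u\mapsto u^{1/(1+p)}$ is concave, with derivative $1/((p+1)T^p)$ at $u=\Psi(v)$. So each inner iteration lowers $T$ by at least

$$\gamma=\frac{2^p}{16(p+1)H\big((2T_0)^p\big)}.$$

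If a $K$-th inner iteration takes place, then $1<T_0-(K-1)\gamma$. Thus $K\le\lceil(T_0-1)/\gamma\rceil$. □

**Theorem 4.3** ([3, Theorem 4.14]). *Let $M$ be a $P_*(\kappa)$ matrix, and let $0\le p\le1$, $0<r\le1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n\mu_0$. Start the algorithm from a strictly feasible point with $\Psi(v)\le\tau$ at $\mu=\mu_0$, and use the step size (4). Then all iterates are strictly feasible, and the algorithm stops with $n\mu<\epsilon$ and $\Psi(v)\le\tau$ after at most*

$$\left\lceil16(1+2\kappa)\Big(p+\frac4r+2\Big)(p+1)^{\frac1{1+p}}\Big(1+\log\big((p+1)\tilde\Psi_0\big)\Big)^{1+r}\tilde\Psi_0^{\frac1{1+p}}\right\rceil\cdot\left\lceil\frac1\theta\log\frac{n\mu_0}\epsilon\right\rceil$$

*iterations, where $\tilde\Psi_0$ is defined in (6).*

*Proof.* Strict feasibility follows from (3) and Lemma 4.1. Since $1-\theta<e^{-\theta}$, the second factor bounds the number of outer iterations. It remains to check that (10) is at most the first factor.

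Put $\ell_0=\ell((2T_0)^p)$ and $\Lambda=1+\log((p+1)\tilde\Psi_0)\ge1$. Since $(p+1)2^{-p}\le(p+1)^{1-p}\le(p+1)^{1/(1+p)}$, it suffices to show that

$$(T_0-1)\,\ell_0^{1+r}\le T_0\,\Lambda^{1+r}. \tag{11}$$

From $2^p\le1+p$ and $T_0\ge1$ we get $1+(2T_0)^p\le2(p+1)T_0^p$, so $\ell_0\le\Lambda+\log(2/T_0)$. This proves (11) when $T_0\ge2$. When $T_0<2$, it gives $\ell_0\le\Lambda(1+\log(2/T_0))\le2\Lambda/T_0$, and (11) follows from $4(T_0-1)\le T_0^2$. □

The condition $\epsilon<n\mu_0$, implicit in [3], only says that the second factor is positive. The proof applies equally to any line search that keeps $x,s>0$ and lowers $\Psi$ at least as much as $\tilde\alpha$ does.

**Remark 1.** Let $\theta$ be fixed, $1\le\tau=\mathcal O(n)$, $n\ge16$ and $n\mu_0\ge2\epsilon$. Then $\tilde\Psi_0=\mathcal O(n)$, and Theorem 4.3 gives

$$\mathcal O\Big(\frac{1+2\kappa}r\,n^{\frac1{1+p}}(\log n)^{1+r}\log\frac{n\mu_0}\epsilon\Big)$$

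iterations. For $p=1$ and $r=1/\log\log n$ we have $(\log n)^r=e$, and we recover the bound of [3],

$$\mathcal O\Big((1+2\kappa)\sqrt n\,\log n\,\log\log n\,\log\frac{n\mu_0}\epsilon\Big).$$

**Remark 2.** With $a=2$, both conditions in (7) also hold for the step size given by

$$1/\alpha=L(y)+(1+4\kappa)(1+y)\ell(y)^r,\qquad y=2\sigma.$$

For $y\ge1$ we then have $1/\alpha\le y\hat H(y)$, where

$$\hat H(y)=C\ell(y)^{1+r}+2(1+4\kappa)\ell(y)^r.$$

Both $\hat H(y)$ and $y/\hat H(y)$ are nondecreasing, so the proof of Lemma 4.2 gives (10) with $\hat H$ in place of $H$. Under the assumptions of Theorem 4.3 and Remark 1, with $p=1$ and $r=1/\log\log n$, this step size therefore needs only

$$\mathcal O\Big((\kappa+\log n\,\log\log n)\sqrt n\,\log\frac{n\mu_0}\epsilon\Big)$$

iterations. Thus $\kappa$ is added to the logarithmic factors instead of multiplying them. For a different, short-step algorithm, Ma, Végh and Vladu [8] obtain a dependence of order $\sqrt{1+\kappa}$, at the price of a higher power of $n$.
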